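# Mixed Effects Mixture of Experts: Counting the Posterior Modes of the Random Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed effects mixture of experts model (MEMoE), the posterior of a subject's random effect after $n$ visits is a mixture of $K^n$ Gaussians, where $K$ is the number of experts. The model is fitted by expanding this posterior around a mode. We ask how many modes there can be. For a scalar random effect and a common error variance, we prove that the maximum over all data and parameters is of order $nK$, whereas counting components gives $K^n$. For unequal variances with a bounded ratio, the order is the same up to a factor $\log K$. The bounds count all critical points with multiplicity and hold for general products of univariate Gaussian mixtures. For a random effect of fixed dimension $q$ and arbitrary variances, the maximum number of modes separated by valleys of a fixed depth is of order $(nK)^q$.

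## 1 Introduction

In a linear mixed model, the posterior of the random effect is Gaussian and has one mode. The MEMoE of Yue, Yan, Han and Fu (2026) lets each visit choose its own expert, while all visits of a subject share one random effect. The posterior is then a product of $n$ mixtures, which expands into $K^n$ Gaussians. Their Laplace-EM algorithm works at the posterior mode, and their consistency proof treats the first-order condition as having a single solution. It is therefore natural to ask how many solutions there can be. Similar products occur in the clutter problem (Minka, 2001) and in nonparametric belief propagation (Ihler et al., 2003).

The modes of a single Gaussian mixture have been studied extensively. On the line, $M$ components give at most $M$ modes (Silverman, 1981; Carreira-Perpiñán and Williams, 2003). In higher dimensions, Améndola et al. (2020) and Nguyen (2026) give upper bounds, and Améndola and Rodriguez (2026) prove finiteness. For unit variances and means in $[-a,a]$, the maximum is of order $a^2$ (Polyanskiy and Wu, 2020; Kashyap and Krishnapur, 2020).

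However, these results do not use the product structure. The last one depends on the spread of the data, and the component count gives $K^n$. Wronskian methods for counting real zeros (Koiran et al., 2015; Binyamini et al., 2026) also give bounds exponential in $n$ here. We know of no data-free bound in the literature that is subexponential in $n$.

This paper makes three contributions.

(i) For a scalar random effect, we bound the number of critical points by a linear function of $n$, uniformly in the data, the regression coefficients, the gate and the prior.

(ii) In dimension $q$, we bound the number of well-separated modes by a multiple of $(nK)^q$.

(iii) We give examples attaining the orders $nK$ and $(nK)^q$.

Section 2 describes the posterior and the method. Section 3 states the theorems, Section 4 gives the examples, and Section 5 concludes. The upper bounds are proved in the supplementary material.

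## 2 Methods

### 2.1 The Posterior of the Random Effect

Fix one subject, with responses $y_j$ and covariates $x_j$ and $z_j\in\mathbb R^q$ for $j=1,\dots,n$. Visit $j$ is assigned to expert $k\in\{1,\dots,K\}$ with a probability $\pi_{jk}$ that may depend on the covariates. The random effect has law $\mathcal N(\mu,\Sigma)$. Up to a constant, its log posterior is

$$
h(u)=\log\varphi(u;\mu,\Sigma)+\sum_{j=1}^n\log\sum_{k=1}^K\pi_{jk}\,\varphi(y_j;\,x_j^\top\beta_k+z_j^\top u,\ \sigma_k^2), \tag{1}
$$

where $\varphi$ is the normal density. Throughout, $K\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Products of Gaussian Mixtures

For $q=1$ we study the more general functions

$$
F=\prod_{j=1}^nf_j,\qquad f_j=\sum_ke^{Q_{jk}},
$$

under two conditions.

- **(A1)** Each $f_j$ has at most $K$ terms, and each $Q_{jk}$ is a real quadratic with $Q_{jk}''<0$.
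- **(A2)** There are $\varrho\ge1$ and $A_j>0$ such that $A_j/\varrho\le-Q_{jk}''\le A_j$ for all $j,k$.

The posterior (1) has this form with $\varrho=\max_k\sigma_k^2/\min_k\sigma_k^2$. The prior is one extra factor, and visits with $z_j=0$ are dropped. A bound on $\varrho$ is the usual constraint for normal mixtures (Hathaway, 1985), and it holds on the compact parameter space of Yue et al. (2026).

Let $\gamma_{jk}(u)=e^{Q_{jk}(u)}/f_j(u)$ be the responsibilities. Rescale $u$ so that $\sum_jA_j=1$. Independently for each $j$, draw a label $v_j$ with law $\gamma_j(0)$, and given $v_j=k$ draw $X_j\sim\mathcal N(Q'_{jk}(0),A_j+Q''_{jk})$. For $S=\sum_jX_j$ and complex $z$,

$$
G(z):=\mathbb Ee^{zS}=e^{z^2/2}F(z)/F(0). \tag{2}
$$

The critical points of $F$ are thus the real zeros of $G'(z)-zG(z)$, a function that vanishes identically when $S$ is standard normal.

We show that a cluster of critical points makes $S$ nearly normal. As in Cramér's (1936) decomposition theorem, the summands that carry the variance must then be nearly normal too. A finite mixture must use many of its components to imitate a wider normal law, and it can rarely reuse them for another cluster. Adding these costs over the $n$ factors gives a linear bound.

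## 3 Theoretical Properties

Let $Z$ be the number of real zeros of $F'$, counted with multiplicity.

**Theorem 1.** *Under (A1) and (A2),*

$$
Z\le CnK\quad\text{if }\varrho=1,\qquad Z\le C\varrho^6\,nK\log K\quad\text{in general}.
$$

*In particular, these bounds hold for the critical points of (1) when $q=1$.*

Theorem 1 also bounds the number of intervals in any highest posterior density set for $u$. Without the prior, it bounds the number of roots of the likelihood equation for a location parameter with Gaussian mixture errors. Since multiplicities are counted, it further shows that a sum of $n$ independent $K$-valued variables matches at most the first $CnK$ moments of a normal law, although it may take $K^n$ values.

For general $q$, call a set of points *$\varepsilon$-separated* if, on the segment joining any two of them, $h$ falls at least $\varepsilon$ below both endpoint values.

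**Theorem 2.** *For all $q\ge1$, $\varepsilon>0$, data and parameters, an $\varepsilon$-separated set for (1) has at most*

$$
e(q+1)\left\{\frac{4e\,n(K-1)}{1-e^{-\varepsilon}}\right\}^q
$$

*points.*

Theorem 2 needs no restriction on the variances. Its bound diverges as $\varepsilon\to0$, and arbitrarily shallow modes are the main difficulty in Theorem 1.

## 4 Examples

**Example 1 (sharpness).** Take $q=1$, $x_j=z_j=1$, $\pi_{jk}=1/K$, $y_j=j$, $\beta_k=-n(k-1)$ and $\sigma_k=\sigma$. As $\sigma\to0$, locally uniformly,

$$
2\sigma^2h(u)\to T(u)=-\sum_{j=1}^n\min_k\{u-j-n(k-1)\}^2.
$$

For $i=0,\dots,n(K-1)$, put $u_i=i+(n+1)/2$. If $|u-u_i|\le1/2$, the minimizing residuals $j+n(k-1)$ are $i+1,\dots,i+n$. On this interval, $T(u)=T(u_0)-n(u-u_i)^2$. Hence $h$ has at least $n(K-1)+1$ modes for small $\sigma$, and the depths of the valleys between them tend to infinity.

For $n\ge q$, repeat this design in each coordinate with $\lfloor n/q\rfloor$ visits. Take $\Sigma$ diagonal and $z_j=0$ at the remaining visits. For any $\varepsilon$ and small enough $\sigma$, this gives $\{\lfloor n/q\rfloor(K-1)+1\}^q$ modes that are $\varepsilon$-separated. The modes persist on an open set of responses, so they occur with positive probability.

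**Example 2 (unequal variances).** The count $n(K-1)+1$ is not the exact maximum for products with $\varrho>1$. Let $K=2$, $n\ge2$ and $u_k=1/\{n+(\varrho-1)k\}$. Choose $b_j\in(u_j,u_{j-1})$, and put

$$
T(u)=-\frac{nu^2}2+|u|+\frac{\varrho-1}2\sum_{j=1}^{n-1}(b_j^2-u^2)_+.
$$

This function has strict local maxima at $\pm u_0,\dots,\pm u_{n-1}$. It equals $\sum_{j=1}^n\max(Q_{j1},Q_{j2})$ for quadratics with $1\le-Q''_{jk}\le\varrho$. Therefore $\prod_j(e^{\lambda Q_{j1}}+e^{\lambda Q_{j2}})$ has at least $2n$ modes for large $\lambda$.

## 5 Conclusions

The MEMoE posterior has exponentially many components, but for a scalar random effect its number of critical points is at most linear in the number of visits. With a common variance, the maximum is of exact order $nK$.

The constants in Theorem 1 are large, and we do not know whether the factors $\varrho^6$ and $\log K$ can be removed. Nor do we know whether $n(K-1)+1$ is the exact maximum number of modes when $\varrho=1$. For $q\ge2$, we count only well-separated modes.

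# SUPPLEMENTARY MATERIAL

## Proof of Theorem 1

The proof uses two lemmas and two propositions. Covariates play no role in it, and $z$ denotes a complex variable. Write $d_j(a,b)$ for the total variation distance between $\gamma_j(a)$ and $\gamma_j(b)$.

**Lemma 1.** *Assume (A1). There is an atomless measure $\nu_j$ on $\mathbb R$, of mass at most $2(K-1)$, such that $d_j(a,b)\le\nu_j[a,b]$ for all $a\le b$. Moreover, if $u=(1-t)a+tb$ with $0\le t\le1$, and $\lambda_j=\min_k(-Q_{jk}'')$, then*

$$
f_j(u)\ge f_j(a)^{1-t}f_j(b)^t\,e^{\lambda_j(u-a)(b-u)/2}\,\{1-d_j(a,b)\}. \tag{3}
$$

*Proof.* Let $\xi_k$ be independent standard Gumbel variables. By the Gumbel-max identity, the label maximizing $Q_{jk}(u)+\xi_k$ has law $\gamma_j(u)$. Two distinct quadratics cross at most twice, so the sequence of maximizers along the line contains no subsequence $k,l,k,l$ with $k\ne l$. Such a sequence has at most $2K-1$ terms (Davenport and Schinzel, 1965).

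Let $\nu_j(I)$ be the expected number of changes of maximizer in $I$. Ties at a fixed point have probability zero, so $\nu_j$ is atomless. The coupling gives $d_j(a,b)\le\nu_j[a,b]$.

For (3), apply strong concavity to each $Q_{jk}$ and use

$$
\sum_k\gamma_{jk}(a)^{1-t}\gamma_{jk}(b)^t\ge\sum_k\min\{\gamma_{jk}(a),\gamma_{jk}(b)\}=1-d_j(a,b).\qquad\square
$$

The next lemma says that a slowly growing combination of narrow Gaussians has many terms. Its last step is the heat-flow argument of Kalai et al. (2010). For related lower bounds, see Ma et al. (2024) on equal variances and Zhang and Zhang (2026) on exact moment matching.

**Lemma 2.** *There are absolute constants $c_1\in(0,1)$ and $s_0$ with the following property. Let $\phi$ be a real linear combination of $m$ normal densities with variances at most $1$. If $s\ge s_0$, $x\in\mathbb R$, $\phi(x)\ne0$ and $|\phi(z)|\le e^{c_1s^2}|\phi(x)|$ for $|z-x|\le s$, then $m\ge c_1s^2$.*

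*Proof.* Assume $x=0$ and $\phi(0)=1$. Fix a small absolute constant $\theta\le1/10$, put $c_1=\theta^2/4$ and $d=\lfloor\theta s^2\rfloor$, and let $s$ be large. For a polynomial, let $\|\cdot\|$ be the sum of the moduli of its coefficients in the variable $u/s$.

Add $(u/s)^d$ to the Taylor polynomial of $\phi$ of degree $d-1$. The difference between this polynomial and $\phi$ has a zero of order at least $d$ at $0$. An arbitrarily small change in the coefficients of degree below $d$ therefore gives a polynomial $\Psi$ for which $\phi-\Psi$ alternates in sign at $d$ points. We may assume $\Psi(0)\ge3/4$ and, by Cauchy's estimates, $\|\Psi\|\le(d+2)e^{c_1s^2}$.

Let $D=d/du$ and $\Phi=e^{-D^2/2}\Psi$. Then $\Psi(u)=\mathbb E\Phi(u+N)$ for a standard normal $N$. Since $D$ has norm at most $d/s$ on polynomials of degree at most $d$,

$$
\|\Phi\|\le e^{d^2/(2s^2)}\|\Psi\|\le e^{\theta^2s^2}.
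$$

Thus $|\Phi(u)|\le e^{\theta^2s^2+\theta u^2}$ on $\mathbb R$, and the event $|N|>2\theta s$ contributes $o(1)$ to $\Psi(0)=\mathbb E\Phi(N)$. Hence $\Phi(u_0)\ge1/2$ for some $|u_0|\le2\theta s$. In the variable $u/s$, the polynomial $\Phi(u_0+u)$ has leading coefficient $1$, constant term at least $1/2$, and norm at most $e^{\theta^2s^2}(1+2\theta)^d\le e^{3\theta^2s^2}$.

By Schur's inequality (see Erdős and Turán, 1950), a polynomial $\sum_{k\le d}a_ku^k$ with $a_0a_d\neq0$ has at most

$$
C\Big\{d\log\Big(\sum_k|a_k|\big/\sqrt{|a_0a_d|}\Big)\Big\}^{1/2}
$$

real zeros. So $\Phi$ has at most $C\theta^{3/2}s^2$ real zeros, which is at most $d/2$ for small $\theta$.

Now run the heat flow from $-\Phi$ for unit time. For each component of $\phi$, of variance $\sigma^2$, insert the corresponding signed point mass at time $1-\sigma^2$. The result is $\phi-\Psi$. Each insertion adds at most two sign changes, and Gaussian convolution adds none (Karlin, 1968). Thus $d-1\le d/2+2m$, which proves the lemma. $\square$

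Put $\eta=c_1/(10^5\varrho)$. Fix one factor and drop its index $j$. A *window* is an interval $[x-r,x+r]$, together with a number $w$ and a set $B$ of labels, that satisfies the two conditions below. Its *weight* is $W=wr^2$.

- **(W1)** $B$ consists of the labels whose slopes $Q_k'(x)$ lie in some interval, and $\sum_{k\notin B}\gamma_k(x)\le e^{-17\varrho W}/10$.
- **(W2)** $w\ge A/(16\varrho)$. On the disc $|z-x|\le r$, the function $g(z)=e^{Az^2/(2\varrho)}\sum_{k\in B}e^{Q_k(z)}$ has no zeros and satisfies $|(\log g)''-w|\le\eta w$.

**Proposition 1.** *The total weight of a family of disjoint windows for one factor is at most $CK$ if $\varrho=1$, and at most $C\varrho K\log K$ in general.*

*Proof.* For a given window, an increasing affine change of variable gives $x=0$, $w=1$ and $r^2=W$. Add a common quadratic to all the $Q_k$, and call the results $P_k$, so that

$$
\phi(z):=\sum_{k\in B}e^{P_k(z)}=\frac{g(z)}{g(0)}\exp\Big\{-\frac{g'(0)}{g(0)}z-\frac{z^2}2\Big\}.
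$$

By (W2),

$$
1\le-P_k''\le17\varrho,\qquad \phi(0)=1,\qquad|\log\phi(z)|\le\eta W\quad(|z|\le r). \tag{4}
$$

If $\varrho=1$, then $P_k''=-1$.

*Step 1: windows of small weight.* Strong concavity gives $\sum_{k\in B}e^{\{P_k(r)+P_k(-r)\}/2}\le e^{-W/2}$. By (4), the laws $\gamma(r)$ and $\gamma(-r)$, conditioned on $B$, therefore have Hellinger affinity at most $e^{-W/3}$. Their total variation distance is at least $1-e^{-W/3}$.

If the window has $\nu$-measure at most $1/4$, then $B$ has probability at least $1/2$ at both endpoints. In that case, conditioning multiplies total variation by at most $3$. So every window has $\nu$-measure at least $c\min(W,1)$. By Lemma 1, for $W_0\geq1$, the windows with $W\le W_0$ have total weight at most $CW_0K$.

We take $W_0=C$ if $\varrho=1$ and $W_0=C\varrho\log K$ otherwise, with $C$ large. From now on, $W>W_0$.

*Step 2: equal variances.* Write $P_k(z)=\mathrm{const}_k-(z-m_k)^2/2$, and let $B'=\{k\in B:|m_k|\le r/2\}$. For $m_k>r/2$ and $|z|\le r/10$,

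$$
|e^{P_k(z)}|\le e^{P_k(r/2)}\,e^{r^2/200-(0.4r)^2/2}=e^{P_k(r/2)}e^{-0.075W}.
$$

A symmetric bound holds for $m_k<-r/2$. On this disc, the terms in $B\setminus B'$ thus have total modulus at most $2e^{(\eta-0.075)W}\le\frac12e^{-\eta W}$. The sum over $B'$ has modulus between $\frac12e^{-\eta W}$ and $2e^{\eta W}$, so Lemma 2 gives $|B'|\ge cW$.

Fix $k\in B'$, and put $\Gamma_k(u)=\sum_{l:\,m_l>m_k}\gamma_l(u)$. Consider the labels with $m_l\le m_k$ at the point $u=r$.

- Those in $B$ satisfy $P_l(r)\le P_l(r/2)-W/8$. Their total is at most $e^{2\eta W-W/8}\phi(r)\le\phi(r)/10$.
- Those outside $B$ have smaller slopes than every label in $B$. The ratio of their total to $\phi$ is nonincreasing, and it is at most $1/9$ at $0$.

Hence $\Gamma_k(r)>1/2$. Symmetrically, $\Gamma_k(-r)<1/2$. In the original variable, $\Gamma_k$ is nondecreasing and does not depend on the window. Disjoint windows therefore have disjoint sets $B'$, and their total weight is at most $CK$.

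*Step 3: unequal variances.* Put $\tau=W/1000$ and $s^2=\tau/(17\varrho)$, so that $s\le r/100$. Let $B_\pm$ be the set of $k\in B$ such that $P_k(x_k)\ge-\tau$ at some real point $x_k$ within $s$ of $\pm r/2$.

On the disc $|z\mp r/2|\le s$, each term in $B\setminus B_\pm$ has modulus at most $e^{-\tau+17\varrho s^2/2}=e^{-\tau/2}$. Their total is at most $Ke^{-\tau/2}\le\frac12e^{-\eta W}$. Since $4e^{2\eta W}\le e^{c_1s^2}$, Lemma 2 applies to the sum over $B_\pm$ and gives

$$
|B_\pm|\ge cW/\varrho. \tag{5}
$$

Let $a\in B_-$ and $b\in B_+$. Then $x_b-x_a\ge0.98r$, and $P_a\le\tau$ on $[-r,r]$ by (4). Strong concavity at the midpoint of $x_a$ and $x_b$ gives $P_a(x_b)\le3\tau-0.24W$. With the symmetric estimate,

$$
(P_a-P_b)(x_a)\ge W/5,\qquad(P_a-P_b)(x_b)\le-W/5. \tag{6}
$$

We also claim that, for every $a\in B_-\cup B_+$ and every label $l$,

$$
P_a-P_l\ge-W/500\quad\text{at some point of the window.} \tag{7}
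$$

For $l\in B$, take the point $x_a$. For $l\notin B$, take the point $0$. Indeed, with $t=|x_a|/r\le0.51$, the upper bound on $-P_a''$ gives

$$
-\tau\le P_a(x_a)\le(1-t)P_a(0)+t\tau+17\varrho W/8.
$$

Thus $P_a(0)\ge-17\varrho W$, whereas $P_l(0)<-17\varrho W$ by (W1).

Now consider the class of windows with weights in $[V,2V)$. For each of them, at least one of the following holds:

- no label of its $B_-$ lies in $B_-\cup B_+$ for a window of the class further right;
- no label of its $B_+$ lies in $B_-\cup B_+$ for a window of the class further left.

Otherwise, take labels $a\in B_-$ and $b\in B_+$ that violate the two statements. By (6) and (7), the values of $Q_a-Q_b$ at four increasing points are, in order, at most $V/250$, at least $V/5$, at most $-V/5$, and at least $-V/250$. This is impossible for a polynomial of degree at most two.

Each label has at most one first and one last occurrence in the class. By (5), the class therefore has total weight at most $C\varrho K$. Also by (5), every weight is at most $C\varrho K$, so $C\log K$ dyadic classes suffice. $\square$

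**Proposition 2.** *Assume $\sum_jA_j=1$. There is an absolute constant $C_0$ with the following property. Let $p\ge C_0\varrho$ be even, and put $R=10^{-4}\sqrt p$. Suppose that a closed interval $I$ of length $R$ contains at least $3p$ critical points of $F$, with multiplicity. Then some interval centered in $I$, of radius at most $R/2$, is a window for each of a collection of factors, with total weight at least $cp/\varrho^5$.*

*Proof.* Since $C_0$ is large, so is $p$, and $R^2\ge8\varrho$. List critical points in $I$ as $u_1\le\dots\le u_{3p}$, and translate so that $u_{p+1}=0$. Use (2) with this origin, so that $\mathbb ES=0$. Put $H(z)=G'(z)-zG(z)$.

*Step 1: moments.* By Rolle's theorem,

$$
H^{(p-1)}(u)=G^{(p)}(u)-uG^{(p-1)}(u)-(p-1)G^{(p-2)}(u)
$$

vanishes at some $x_-\in[u_1,u_p]$ and some $x_+\in[u_{2p+1},u_{3p}]$. Let $x$ be either point, and let $t$ be the $L^p$ norm of $S$ under the law tilted by $e^{xS}$. As $p$ is even, Lyapunov's inequality gives $t^p\le Rt^{p-1}+pt^{p-2}$. Hence $t\le2\sqrt p$. Convexity of $\log G$ then gives $G(x)\le e^{2R\sqrt p}$.

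The function $u\mapsto\mathbb E|S|^ke^{uS}$ is convex. For $k\le p$, it is therefore at most $e^{2R\sqrt p}(2\sqrt p)^k$ throughout $[x_-,x_+]$. Consequently,

$$
\mathbb ES^p\le(3\sqrt p)^p,\qquad\max_{[x_-,x_+]}|H^{(p-1)}|\le(3\sqrt p)^p. \tag{8}
$$

The interval $[x_-,x_+]\subset[-R,R]$ contains at least $p$ zeros of $H$. For $k<p$, Rolle's theorem and the interpolation remainder formula give

$$
|H^{(k)}(0)|\le(3\sqrt p)^p\frac{R^{p-1-k}}{(p-1-k)!}.
$$

Summing,

$$
\sum_{k<p}|H^{(k)}(0)|\frac{R^k}{k!}\le(3\sqrt p)^p\frac{(2R)^{p-1}}{(p-1)!}\le e^{-p}. \tag{9}
$$

*Step 2: truncation.* Rare labels with large slopes can make $G$ very large just outside $[x_-,x_+]$, so we remove them. Put $Y_j=\mathbb E(X_j\mid v_j)-\mathbb EX_j$ and $Y=\sum_jY_j$. Given the labels, $S$ is normal with mean $Y$ and variance at most $1$. By (8) and the inequalities of Jensen and Doob,

$$
\Pr\Big(\max_k|Y_1+\dots+Y_k|>9\sqrt p\Big)\le3^{-p}. \tag{10}
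$$

Let $T=18\sqrt p$, let $B_j$ be the set of labels for which $|Y_j|\le T$, and let $\mathcal E=\{v_j\in B_j\text{ for all }j\}$. Then $\Pr(\mathcal E^c)\le3^{-p}$. Define

$$
\tilde G_j(z)=\mathbb E[e^{zX_j};v_j\in B_j],\qquad\tilde G(z)=\prod_j\tilde G_j(z)=\mathbb E[e^{zS};\mathcal E],\qquad\tilde H=\tilde G'-z\tilde G.
$$

We bound $\tilde G$ by the stopping-time argument of Hoffmann-Jørgensen (1974). Put $\tilde Y_j=Y_j1\{|Y_j|\le T\}$. Read these variables in order, and close a block whenever its sum first exceeds $T$ in modulus. Outside the event in (10), all sums of consecutive $\tilde Y_j$ have modulus at most $T$. By independence, at least $i$ blocks are closed with probability at most $3^{-ip}$. If exactly $i$ are closed, then $|\sum_j\tilde Y_j|\le(2i+1)T$. With $R_1=\sqrt p/72$, it follows that

$$
|\tilde G(z)|\le e^{R_1^2/2}\sum_{i\ge0}e^{(2i+1)p/4}\,3^{-ip}\le e^{p/2}\qquad(|z|\le R_1).
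$$

By Cauchy's estimate, $|\tilde H|\le e^p$ on $|z|\le R_1/2$.

For $k<p/2$, (8) and the Cauchy–Schwarz inequality give

$$
|\tilde H^{(k)}(0)-H^{(k)}(0)|=\big|\mathbb E[S^{k+1}-kS^{k-1};\mathcal E^c]\big|\le2(3\sqrt p)^{k+1}3^{-p/2}.
$$

Use this bound and (9) for the Taylor coefficients of $\tilde H$ of order below $p/2$, and Cauchy's estimates for the rest. Since $2R/R_1=0.0144$, for $|z|\le R$ we obtain

$$
|\tilde H(z)|\le e^{-p}+6\sqrt p\,3^{-p/2}e^{3R\sqrt p}+2e^p(0.0144)^{p/2}\le e^{-p/2}.
$$

Now $(e^{-z^2/2}\tilde G)'=e^{-z^2/2}\tilde H$ and $|\tilde G(0)-1|\le3^{-p}$. Integrating gives

$$
|e^{-z^2/2}\tilde G(z)-1|\le1/2\qquad(|z|\le R). \tag{11}
$$

*Step 3: the individual factors.* This step localizes the proof of Cramér's theorem; compare Eremenko and Fryntov (2021). By (11), no $\tilde G_j$ vanishes on $|z|\le R$. Let $L_j=\log\tilde G_j$, which is real and convex on $[-R,R]$. Then $|\sum_jL_j(z)-z^2/2|\le1$ on the disc. Define

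$$
b_j=\frac{L_j(R)+L_j(-R)-2L_j(0)}{R^2}\ge0,\qquad w_j=L_j''(0)-(1-1/\varrho)A_j.
$$

We have $\sum_jb_j\le2$ and, by Cauchy's estimate, $|\sum_jL_j''(0)-1|\le2/R^2$. Hence $w_j\le2$ for all $j$, and $\sum_jw_j\ge3/(4\varrho)$.

Since $|\tilde G_j(z)|\le\tilde G_j(\operatorname{Re}z)$, the real part of $L_j(z)-L_j(0)-L_j'(0)z$ is at most $b_jR^2$ on the disc. By Carathéodory's inequality, its $k$th Taylor coefficient has modulus at most $2b_jR^{2-k}$. Thus

$$
|L_j''(z)-L_j''(0)|\le56\,b_j|z|/R\qquad(|z|\le R/2). \tag{12}
$$

Let $J=\{j:w_j>(b_j+A_j)/(16\varrho)\}$. The other factors contribute at most $3/(16\varrho)$ to $\sum_jw_j$, so $\sum_{j\in J}w_j\ge1/(2\varrho)$.

Put $r=\eta R/(1000\varrho)$. For $j\in J$, consider the interval $[-r,r]$ with the number $w_j$ and the set $B_j$. The function $g$ of (W2) satisfies

$$
(\log g)''=L_j''-(1-1/\varrho)A_j.
$$

Since $b_j\le16\varrho w_j$, (12) proves (W2). Condition (W1) holds because $17\varrho w_jr^2\le p/2$ and $\Pr(v_j\notin B_j)\le3^{-p}$. The total weight is at least $r^2/(2\varrho)=cp/\varrho^5$. $\square$

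**Completion of the proof.** Normalize $\sum_jA_j=1$. The number $Z$ is finite, because $F'$ is analytic and has no zeros outside the convex hull of the centers of the $Q_{jk}$.

Let $I(x,p)$ be the closed interval with center $x$ and length $10^{-4}\sqrt p$. Call a critical point $x$ *crowded* if $I(x,p)$ contains at least $3p$ critical points for some even $p\ge C_0\varrho$. Let $p(x)$ be the largest such $p$.

By the Vitali covering lemma, there are crowded points $x_i$ such that the intervals $I(x_i,4p(x_i))$ are disjoint and the intervals $I(x_i,36p(x_i))$ cover all crowded points. By maximality of $p(x_i)$, the crowded points have total multiplicity at most $108\sum_ip(x_i)$.

Proposition 2 supplies windows inside $I(x_i,4p(x_i))$ of total weight at least $cp(x_i)/\varrho^5$. For each factor these windows are disjoint. Summing Proposition 1 over the factors gives

$$
\sum_ip(x_i)\le CnK\quad\text{if }\varrho=1,\qquad\sum_ip(x_i)\le C\varrho^6nK\log K\quad\text{in general}. \tag{13}
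$$

It remains to count the critical points that are not crowded. Each has at most $C\varrho^2$ critical points, with multiplicity, within distance $2\varrho$. Choose a maximal set of them with mutual distances at least $2\varrho$, and let $x<x'$ be consecutive members.

Suppose $F(x')\ge F(x)$; the other case is symmetric. By (2), $(\log F)''\ge-1$, so $F(x-1)\ge e^{-1/2}F(x)$. Put $\nu=\sum_j\nu_j$. Multiplying (3) over $j$, with $a=x-1$, $u=x$ and $b=x'$, gives

$$
1\ge e^{-1/2}\,e^{(x'-x)/(2\varrho)}\big(1-\nu[x-1,x']\big).
$$

In either case, therefore, $\nu[x-1,x'+1]\ge1-e^{-1/2}$. Apart from endpoints, these intervals cover each point at most twice, and $\nu(\mathbb R)\le2nK$. The maximal set thus has at most $CnK$ members. The points that are not crowded have total multiplicity at most $C\varrho^2nK$. Together with (13), this proves Theorem 1. $\square$

## Proof of Theorem 2

Apply Lemma 1 to $f_j(t)=\sum_k\pi_{jk}\varphi(y_j;x_j^\top\beta_k+t,\sigma_k^2)$. The prior is log-concave, so (3) shows that, on the segment from $a$ to $b$ in $\mathbb R^q$,

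$$
e^{h(u)}\ge e^{\min\{h(a),h(b)\}}\Big\{1-\sum_jd_j(z_j^\top a,z_j^\top b)\Big\}. \tag{14}
$$

Give $\{1,\dots,n\}\times\mathbb R$ the measure $\bar\nu$ that equals $\nu_j$ on the $j$th copy of $\mathbb R$. Its mass $M$ is at most $2n(K-1)$. For $u\in\mathbb R^q$, put $E_u=\{(j,t):z_j^\top u>t\}$. By (14) and Lemma 1, distinct points $a,b$ of an $\varepsilon$-separated set satisfy

$$
\bar\nu(E_a\triangle E_b)\ge1-e^{-\varepsilon}.
$$

The class $\{E_u\}$ has VC dimension at most $q$, since $q+1$ affine half-spaces in $\mathbb R^q$ cannot realize all $2^{q+1}$ membership patterns.

Haussler's (1995) packing theorem states that, in a class of VC dimension at most $q$ on a probability space, at most $e(q+1)(2e/\delta)^q$ sets can have pairwise symmetric differences of probability at least $\delta\in(0,1]$. If the separated set has at least two points, apply this to $\bar\nu/M$ with $\delta=(1-e^{-\varepsilon})/M$. Otherwise the bound is trivial. $\square$
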